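# APPROXIMATION OF THE VALUE FUNCTION BY FINITELY MANY TRAJECTORIES UNDER INTERMEDIATE AND FINAL STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bolza problems in $\mathbb R^d$ with $m$ scalar inequality constraints imposed at given times. The data are $C^{1,1}$ in the state, and no controllability is assumed. We ask how many open-loop controls are needed so that every feasible initial state in a ball has an $\varepsilon$-feasible and $\varepsilon$-optimal control among them. A grid gives $O(\varepsilon^{-d})$ controls, and $O(\varepsilon^{-d/2})$ suffice without constraints. For $d\ge m+2$ we prove that the worst-case exponent lies between $\kappa_m(d-1)$ and $\kappa_m(d+5m+7)$, where $\kappa_m=1-2^{-m-1}$. Thus, as $d\to\infty$, each constraint halves the saving in the exponent. The upper bound comes with an explicit approximation of the auxiliary value function in terms of adjoint arcs. The lower bound holds for a time-dependent $C^\infty$ system with one input. Both rest on estimates for the minimal distance problem between points and flats of arbitrary codimension.

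**Mathematics Subject Classification.** 49L20, 49K15, 41A25, 52C10.

**Keywords and phrases:** intermediate state constraints, adjoint arcs, value function, curse of dimensionality, incidence estimates.

## 1. INTRODUCTION

This paper measures how well finitely many trajectories, together with their adjoint arcs, can describe the value function of a constrained control problem. Fix an integer $m\ge1$ and times $0<t_1<\dots<t_m=T$. For an initial state $x\in\mathbb R^d$, the problem reads

$$
\begin{aligned}
&\text{Minimize }\ \varphi(\mathbf x(T))+\int_0^T\ell(t,\mathbf x(t),\mathbf u(t))\,dt\\
&\text{subject to }\ \dot{\mathbf x}(t)=f(t,\mathbf x(t),\mathbf u(t)),\quad \mathbf u(t)\in U\ \text{ a.e.},\quad \mathbf x(0)=x,\\
&\phantom{\text{subject to }}\ \ g_i(\mathbf x(t_i))\le0,\quad i=1,\dots,m.
\end{aligned}\tag{1.1}
$$

The maximum principle treats one initial state at a time, whereas dynamic programming treats all of them through the optimal value $\vartheta(x)$. Sensitivity relations connect the two by identifying a co-state with a generalized gradient of the value function. For Lipschitz value functions they are due to Clarke and Vinter [8] and Vinter [20]; see [3] for state constraints under an inward pointing condition. Without controllability, $\vartheta$ may be discontinuous or infinite. Bokanowski, Désilles and Zidani [4] obtained sensitivity relations for (1.1) in this situation, replacing $\vartheta$ by the auxiliary value function $w$ of [2].

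These relations are infinitesimal. One reason to want them is that a trajectory and its co-state should describe the value function nearby, so that a limited number of trajectories can replace a grid. Without constraints this is a theorem. For $C^{1,1}$ data, the co-state $\mathbf p$ of an optimal trajectory from $x$ satisfies locally

$$
\vartheta(x')\le\vartheta(x)+\mathbf p(0)\cdot(x'-x)+L\|x'-x\|^2,\tag{1.2}
$$

see [7]. By the polytope approximation theorem of Dudley [10] and Bronshtein and Ivanov [6], $O(\varepsilon^{-d/2})$ trajectories then determine $\vartheta$ on a ball within $\varepsilon$. Expansions of this kind underlie max-plus methods [1, 11]. Gaubert, McEneaney and Qu [12] showed that the order $\varepsilon^{-d/2}$ is optimal for them. Methods that sample characteristics are studied in [15], and solution libraries for objectives linear in a parameter are surveyed in [18].

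Under constraints, (1.2) fails in general for both $\vartheta$ and $w$. A control that is good at $x$ may be good only near a submanifold of codimension $m$ through $x$, and without controllability it cannot be corrected. To our knowledge, no general bound better than that of a grid was available.

We show that, for $C^{1,1}$ data, the number of controls needed in the worst case is

$$
\varepsilon^{-(1-2^{-m-1})\,d+O(m)}.
$$

The coefficient of $d$ is $3/4$ for one constraint, $7/8$ for two, and so on. Under a uniform controllability condition it is at most $1/2$ for every $m$. Hence the loss of controllability costs a fixed proportion of the dimension in the exponent, but in high dimension a proportional saving always survives. The additive term $O(m)$ is not determined here.

The proof passes through discrete geometry. Given points in a ball and a flat through each, how many can there be if no point is within $\delta$ of the flat of another? For lines in the plane, Cohen, Pohoata and Zakharov [9] proved the upper bound $\delta^{-3/2-o(1)}$, and Pohoata [19] showed that it is sharp. For lines in $\mathbb R^3$, Maldague, Wang and Zakharov [16] obtained a small power saving over the trivial bound. Constructions in higher dimension appear in [14]. We need flats of arbitrary fixed codimension, and we find the leading term of the exponent as their dimension grows.

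Several ideas are borrowed. Comparing incidences at a coarse and a fine scale is the high-low method of Roth and of [13]; its combination with anisotropic rescaling comes from [9]. Averaging over random subspaces is standard in projection theory [17]. The use of trace-zero algebraic integers is due to Pohoata [19]. What we add is a rescaling scheme weighted by singular values, a coarse-scale estimate valid in every codimension, and a nested form of Pohoata's construction.

Section 2 contains the hypotheses, and Section 3 the results. Section 4 treats controllable problems, for comparison. The geometric estimates are established in Section 5 and applied in Section 6.

## 2. STATEMENT OF THE PROBLEM. HYPOTHESES

### 2.1. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm of vectors and matrices, $\mathbb B$ or $\mathbb B_n$ for the closed unit ball, $|A|$ for cardinality, and $a\vee b=\max(a,b)$. The singular values of a matrix $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$. The Fourier transform is $\hat\phi(\zeta)=\int\phi(y)e^{-i\zeta\cdot y}dy$. Positive constants $c,C$ may change from line to line.

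Three classical facts will be used.

- The eigenvalues of two symmetric matrices interlace when their difference has rank one.
- For $0<s<k$, the Fourier transform of $\|y\|^{-s}$ on $\mathbb R^k$ is a positive multiple of $\|\zeta\|^{s-k}$ ([17], Chap. 3).
- A graph on $l$ vertices with no independent set of more than $N$ vertices has at least $l(l/N-1)/2$ edges (Turán's theorem).

We also need the double large sieve of [5], in the following form.

**Lemma 2.1.** *Let $R\ge1$. Consider finite families $\xi_a\in R\mathbb B_n$ and $x_b\in\mathbb B_n$, and complex numbers $\alpha_a,\beta_b$ of modulus at most $1$. Then*

$$
\Big|\sum_{a,b}\alpha_a\beta_be^{-i\xi_a\cdot x_b}\Big|^2\le C(n)R^n\,\big|\{(a,a'):\|\xi_a-\xi_{a'}\|\le1\}\big|\,\big|\{(b,b'):\|x_b-x_{b'}\|\le1/R\}\big|.
$$

*Proof.* Let $\psi$ be the uniform probability density on $\frac12\mathbb B$, so that $\hat\psi\ge\cos1$ on $2\mathbb B$. The sum equals $\int FG$, where

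$$
F(\xi)=\sum_a\alpha_a\psi(\xi-\xi_a),\qquad G(\xi)=\sum_b\beta'_be^{-i\xi\cdot x_b},\qquad\beta'_b=\beta_b/\hat\psi(x_b).
$$

The function $F$ is supported in $2R\mathbb B$, and $\int|F|^2$ is at most $C$ times the first cardinality. The function $G(\xi)\hat\psi(\xi/R)$ is the Fourier transform of $\sum_b\beta'_bR^n\psi(R(\cdot-x_b))$. By Plancherel's theorem, $\int_{2R\mathbb B}|G|^2$ is at most $CR^n$ times the second cardinality. Apply the Cauchy–Schwarz inequality. $\square$

### 2.2. Formulation of the problem

The standing assumptions are as follows.

**(H₀)** $U$ is a nonempty compact subset of a Euclidean space.

**(H₁)** $f$ and $\ell$ are measurable in $t$, continuous in $(x,u)$, and bounded by $C(1+\|x\|)$. They are differentiable in $x$. On bounded sets, $D_xf$ and $\nabla_x\ell$ are bounded and Lipschitz in $x$, uniformly in $(t,u)$.

**(H₂)** $\varphi,g_1,\dots,g_m$ are real-valued and have locally Lipschitz gradients.

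Let $\mathcal U$ be the set of measurable maps $[0,T]\to U$. Initial states range over $\mathbb B_d$; any other ball reduces to this one by an affine change of variables. A *process* is a pair $a=(x,\mathbf u)\in\mathbb B_d\times\mathcal U$, whether or not it satisfies the constraints. If $\mathbf x$ is its trajectory, let $\Phi_0(x,\mathbf u)$ be the cost in (1.1) and let $\Phi_i(x,\mathbf u)=g_i(\mathbf x(t_i))$. The value function and the auxiliary value function at time $0$ are

$$
\vartheta(x)=\inf\{\Phi_0(x,\mathbf u):\Phi_i(x,\mathbf u)\le0,\ 1\le i\le m\},\qquad
w(x,z)=\inf_{\mathbf u\in\mathcal U}\Big[(\Phi_0(x,\mathbf u)-z)\vee\bigvee_{i=1}^m\Phi_i(x,\mathbf u)\Big].
$$

A process has $m+1$ adjoint arcs, defined along its trajectory by

$$
-\dot{\mathbf p}_0=D_xf^{\top}\mathbf p_0+\nabla_x\ell,\quad\mathbf p_0(T)=\nabla\varphi(\mathbf x(T));\qquad
-\dot{\mathbf p}_i=D_xf^{\top}\mathbf p_i\ \text{ on }[0,t_i],\quad\mathbf p_i(t_i)=\nabla g_i(\mathbf x(t_i)).
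$$

If $\mathbf p_i$ is extended by zero after $t_i$, the co-state of [4] is a convex combination $\sum_{i=0}^m\lambda_i\mathbf p_i$.

The linearized equation gives $\nabla_x\Phi_i(x,\mathbf u)=\mathbf p_i(0)$. By Gronwall's lemma, there is $L\ge1$, independent of $\mathbf u$, such that $\Phi_i(\cdot,\mathbf u)$ and its gradient are bounded by $L$ and $L$-Lipschitz on $\mathbb B_d$. For $a=(x,\mathbf u)$ and $x'\in\mathbb B_d$ we therefore have

$$
\Phi_i(x',\mathbf u)\le Q_i^a(x'):=\Phi_i(x,\mathbf u)+\mathbf p_i(0)\cdot(x'-x)+L\|x'-x\|^2,\qquad 0\le i\le m.\tag{2.1}
$$

**Definition 2.2.** A set $\mathcal L\subset\mathcal U$ is an *$\varepsilon$-library* if, for every $x\in\mathbb B_d$ with $\vartheta(x)<\infty$, some $\mathbf u\in\mathcal L$ satisfies

$$
\Phi_0(x,\mathbf u)\le\vartheta(x)+\varepsilon,\qquad\Phi_i(x,\mathbf u)\le\varepsilon\quad(1\le i\le m).
$$

Let $\mathcal N(\varepsilon)$ be the least cardinality of a nonempty $\varepsilon$-library. Set

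$$
\mathsf e(d,m)=\sup\ \limsup_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon)}{\log(1/\varepsilon)},
$$

where the supremum runs over all problems (1.1) satisfying (H₀)–(H₂).

Choosing a nearly best feasible process in each cell of a grid shows that $\mathsf e(d,m)\le d$.

## 3. MAIN RESULTS

Recall that $\kappa_m=1-2^{-m-1}$.

**Theorem 3.1.** *Assume (H₀)–(H₂), and put $\bar e=\kappa_m(d+5m+7)$. There is $C=C(d,m,L)$ such that the following hold for $0<\varepsilon\le1/2$.*

*(i) Every set $\mathcal S$ of processes has a subset $\mathcal S_\varepsilon$ of at most $C\varepsilon^{-\bar e}\log(1/\varepsilon)$ elements with this property: for each $(x,\mathbf u)\in\mathcal S$, some $a=(x_a,\mathbf u_a)\in\mathcal S_\varepsilon$ satisfies*

$$
\Phi_i(x,\mathbf u_a)\le Q_i^a(x)\le\Phi_i(x,\mathbf u)+\varepsilon,\qquad0\le i\le m.\tag{3.1}
$$

*In particular, $\mathcal N(\varepsilon)\le C\varepsilon^{-\bar e}\log(1/\varepsilon)$.*

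*(ii) There is a set $\mathcal S_\varepsilon$ of at most that many processes such that*

$$
0\le\min_{a\in\mathcal S_\varepsilon}\Big[(Q_0^a(x)-z)\vee\bigvee_{i=1}^mQ_i^a(x)\Big]-w(x,z)\le\varepsilon\qquad\text{on }\mathbb B_d\times\mathbb R.\tag{3.2}
$$

*If the infimum defining $w$ is always attained, each of these processes can be taken optimal for the auxiliary problem, for some $z$.*

*(iii) If $(x,\mathbf u),a_1,\dots,a_l$ are independent and identically distributed random processes, then (3.1) holds for some $a\in\{a_1,\dots,a_l\}$ with probability at least $1-C\varepsilon^{-\bar e}/(l+1)$.*

The coefficient $\kappa_m$ cannot be lowered, even for smooth systems with convex velocity sets.

**Theorem 3.2.** *Let $m\ge1$, $d\ge m+2$ and $\eta>0$, and fix the times $t_i$. There is a problem (1.1) satisfying (H₀)–(H₂) such that*

$$
\mathcal N(\varepsilon)\ge\varepsilon^{-\kappa_m(d-m-1)-m+\eta}\qquad\text{for all sufficiently small }\varepsilon.
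$$

*Its data are $C^\infty$ in all variables, $U=[-1,1]$, $f$ is affine in $u$, $\ell$ is independent of $u$, and the $g_i$ are linear.*

Since $\kappa_m(d-m-1)+m\ge\kappa_m(d-1)$, the two theorems give the law announced in the introduction.

**Corollary 3.3.** *For $m\ge1$ and $d\ge m+2$,*

$$
\kappa_m(d-1)\le\mathsf e(d,m)\le\kappa_m(d+5m+7).
$$

*Consequently $\lim_{d\to\infty}\mathsf e(d,m)/d=1-2^{-m-1}$.*

For the underlying geometric result, consider pairs formed by a point of $\mathbb B_{n+k}$ and an $n$-dimensional affine subspace through it. Let $\mathcal P_{n,k}(\delta)$ be the largest number of pairs such that each point is at distance at least $\delta$ from the subspaces of all the other pairs.

**Theorem 3.4.** *For fixed $n,k\ge1$, as $\delta\to0$,*

$$
\delta^{-(1-2^{-k})n-k+o(1)}\le\mathcal P_{n,k}(\delta)\le C\,\delta^{-(1-2^{-k})(n+5k+2)}.
$$

**Comments.** No multiplier appears in (3.1) or (3.2), so normal and abnormal trajectories are treated alike. Since (3.1) compares all $m+1$ criteria, one library serves simultaneously for all constraint levels $g_i\le c_i$. The attainment required in (ii) holds under the convexity assumption of [4]. Part (iii) is a distribution-free guarantee for methods that solve (1.1) at randomly drawn initial states.

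If $\log_2d\le m\le d-2$, Corollary 3.3 gives $\mathsf e(d,m)\ge d-3/2$. Logarithmically many constraints can therefore remove all but a bounded part of the saving.

For $n=k=1$, the lower bound of Theorem 3.4 is the theorem of [19]. For lines in $\mathbb R^d$ it gives $\delta^{-d+2^{1-d}+o(1)}$ pairs, which is $\delta^{-11/4+o(1)}$ in $\mathbb R^3$. The exponent $d-1/d$, tentatively proposed in [16] as a target for upper bounds, thus cannot be reached for any $d\ge3$.

The results have the following limits. The exact value of $\mathsf e(d,m)$ remains open, and our upper bound improves on the grid only for $d>(2^{m+1}-1)(5m+7)$. Theorem 3.1 counts trajectories, not the work needed to compute them. Theorem 3.2 concerns open-loop libraries, and hence expansions such as (3.2), but not arbitrary representations of $w$.

## 4. THE CASE OF UNIFORMLY CONTROLLABLE PROBLEMS

When the constraint values can be corrected, Dudley's argument [10] still applies. Consider the following condition.

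**(H$_c$)** There is $\Gamma$ with this property. For each $x\in\mathbb B_d$ with $\vartheta(x)<\infty$, there are controls $(\mathbf u_{x,\theta})_{\theta\in\mathbb B_m}$ such that:

- $\mathbf u_{x,0}$ is optimal for $x$;
- the functions $F_i(x',\theta)=\Phi_i(x',\mathbf u_{x,\theta})$, $0\le i\le m$, have $C^{1,1}$ norm at most $\Gamma$ on $(x+\mathbb B_d)\times\mathbb B_m$;
- the matrix $\partial_\theta(F_1,\dots,F_m)(x,0)$ has an inverse of norm at most $\Gamma$.

**Proposition 4.1.** *Under (H₀)–(H₂) and (H$_c$), $\mathcal N(\varepsilon)\le C\varepsilon^{-d/2-m}$ for $0<\varepsilon\le1$.*

*Proof.* The implicit function theorem gives constants $r,\Gamma'>0$ and, for each feasible $x$, a map $\theta_x:x+r\mathbb B_d\to\mathbb B_m$ with $\theta_x(x)=0$ along which $F_1,\dots,F_m$ are constant. The function $\psi_x(x')=F_0(x',\theta_x(x'))$ has a uniformly bounded gradient $p_x$ at $x$, and

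$$
\vartheta(x')\le\psi_x(x')\le\vartheta(x)+p_x\cdot(x'-x)+\Gamma'\|x'-x\|^2.\tag{4.1}
$$

Put $\omega_x=3\Gamma'x-p_x$. For feasible $x,x'$ with $\|x-x'\|\le r$, adding (4.1) to its counterpart with $x,x'$ exchanged yields

$$
(\omega_{x'}-\omega_x)\cdot(x'-x)\ge\Gamma'\|x'-x\|^2.
$$

If also $\|\omega_x-\omega_{x'}\|\le\sqrt\varepsilon$, then $\|x-x'\|+\|p_x-p_{x'}\|\le C\sqrt\varepsilon$. Using (4.1) twice more,

$$
\psi_x(x')\le\vartheta(x')+(p_x-p_{x'})\cdot(x'-x)+2\Gamma'\|x'-x\|^2\le\vartheta(x')+C\varepsilon.
$$

Split the feasible states into $C\varepsilon^{-d/2}$ classes on which $x$ varies by at most $r$ and $\omega_x$ by at most $\sqrt\varepsilon$. Take one $x$ per class, and let $\theta$ run over an $\varepsilon$-net of $\mathbb B_m$. The controls $\mathbf u_{x,\theta}$ form a $C\varepsilon$-library. $\square$

## 5. INCIDENCE ESTIMATES FOR AFFINE MAPS WITH MARKED POINTS

Fix $n,k\ge1$. A *jet* is a pair $a=(x_a,h_a)$, where $x_a\in\mathbb R^n$ and $h_a(x)=h_a(0)+P_ax$ is an affine map $\mathbb R^n\to\mathbb R^k$. We identify $h_a$ with a $k\times(n+1)$ matrix, and call $a$ *normalized* if $\|x_a\|\le1$ and $\|h_a\|\le1$. Put

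$$
\Delta(a,b)=h_b(x_b)-h_a(x_b).
$$

For an invertible $k\times k$ matrix $M$, a set of jets is *$M$-separated* if $\|M\Delta(a,b)\|>1$ for all distinct $a,b$ in it. Let $N(M)=N_k(M)$ be the largest size of an $M$-separated set of normalized jets. Such jets satisfy $\|\Delta(a,b)\|\le\|h_a(x_a)-h_b(x_b)\|+\|x_a-x_b\|$, so

$$
N(M)\le C(1+\sigma_1(M))^{n+k}.\tag{5.1}
$$

**Theorem 5.1.** *Let $\bar n=n+5k+2$.*

*(i) $N(RI)\le C(n,k)R^{(1-2^{-k})\bar n}$ for all $R\ge1$.*

*(ii) For every $\eta>0$, $N(RI)\ge R^{(1-2^{-k})n+k-\eta}$ for all large $R$.*

In Sections 5.1–5.3, constants depend only on $n$ and $k$ unless indicated otherwise.

### 5.1. Rescaling

Given $x_0\in\mathbb R^n$, $\rho>0$, an affine map $h_0$ and an invertible matrix $S$, consider the transformation

$$
a\mapsto a'=\Big(\frac{x_a-x_0}{\rho},\ S^{-1}(h_a-h_0)(x_0+\rho\,\cdot)\Big).\tag{5.2}
$$

It satisfies $\Delta(a',b')=S^{-1}\Delta(a,b)$, so it maps $M$-separated sets to $MS$-separated sets. In particular, $N(M)$ depends only on the singular values of $M$. Covering a ball of affine maps by unit balls and subtracting their centers, we obtain:

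$$
\text{if $A$ is $M$-separated, with $\|x_{a'}\|\le1$ and $\|h_{a'}\|\le\Gamma$ for all $a\in A$, then }|A|\le C(\Gamma)N(MS).\tag{5.3}
$$

Introduce

$$
\Psi(M)=\prod_{j=1}^k\big(1\vee\sigma_j(M)\big)^{2^{-j}\bar n},\qquad K(\Lambda)=\sup_{\sigma_1(M)\le\Lambda}\frac{N(M)}{\Psi(M)}.
$$

By (5.1), $1\le K(\Lambda)<\infty$. For $\Gamma\ge1$, (5.3) gives $N(\Gamma M)\le C(\Gamma)N(M)$, and hence

$$
K(\Gamma\Lambda)\le C(\Gamma)K(\Lambda),\qquad\Psi(M)\le\Psi(\Gamma M)\le\Gamma^{\bar n}\Psi(M).\tag{5.4}
$$

The weights $2^{-j}$ are chosen to make the next lemma true.

**Lemma 5.2.** *Let $\sigma_k(M)\ge1$, and let $\zeta\in\mathbb R^k$ with $R=\|\zeta\|\ge1$. Let $S_\zeta$ be the matrix that divides $\zeta$ by $R$ and is the identity on $\zeta^\perp$. With $\theta=1+\|M^{-\top}\zeta\|$,*

$$
\Psi(M/R)\,\Psi(MS_\zeta)\le\Psi(M)^2(\theta/R)^{\bar n}.
$$

*Proof.* Let $j(s)$ and $j'(s)$ count the singular values of $M$ and of $MS_\zeta$ that exceed $e^s$. Put $t=\log R$. We have $\log\Psi(M)=\bar n\int_0^\infty(1-2^{-j(s)})\,ds$, so

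$$
\log\Psi(M)-\log\Psi(M/R)=\bar n\int_0^t(1-2^{-j(s)})\,ds.
$$

The matrix $MM^\top-MS_\zeta^2M^\top$ is positive semidefinite of rank at most one. By interlacing, $j-j'$ is the indicator function of a set $Z\subset\mathbb R$. Comparing determinants shows that $Z$ has measure $t$. Moreover $\sigma_1(S_\zeta^{-1}M^{-1})\le\theta$, so $Z\subset[-\log\theta,\infty)$. The function $2^{-j(s)}$ is nondecreasing and at most $1$. Therefore

$$
\log\Psi(M)-\log\Psi(MS_\zeta)=\bar n\int_{Z\cap[0,\infty)}2^{-j(s)}ds\ge\bar n\Big(\int_0^t2^{-j(s)}ds-\log\theta\Big).
$$

Adding the two relations proves the lemma. $\square$

### 5.2. Two estimates on near-incidences

Put $q=2k+\frac14$. The first estimate shows that separation at a fine scale makes near-incidences rare at all coarser scales.

**Lemma 5.3.** *Let $A$ be an $M$-separated set of normalized jets, with $\sigma_k(M)\ge1$. For every $r\ge1/\sigma_k(M)$,*

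$$
\big|\{(a,b)\in A^2:\|\Delta(a,b)\|\le r\}\big|\le CK(\sigma_1(M))\,\Psi(M)\,|A|\,r^q.
$$

*Proof.* Write $K=K(\sigma_1(M))$ and $E(\zeta)=\sum_{a,b\in A}e^{i\zeta\cdot\Delta(a,b)}$.

**Step 1.** We claim that

$$
|E(\zeta)|\le CK\Psi(M)|A|\,(1+\|\zeta\|)^{-2k-1/2}\,(1+\|M^{-\top}\zeta\|)^{\bar n/2}.\tag{5.5}
$$

For $\|\zeta\|\le1$ this follows from $|A|\le K\Psi(M)$. Let $R=\|\zeta\|\ge1$. Since

$$
\zeta\cdot\Delta(a,b)=\zeta\cdot h_b(x_b)-\zeta\cdot h_a(0)-(P_a^\top\zeta)\cdot x_b,
$$

Lemma 2.1 applies with $\xi_a=P_a^\top\zeta$. We bound its two cardinalities.

Fix $b$. Split the jets $a$ with $\|x_a-x_b\|\le1/R$ into $CR^k$ groups on which $h_a(x_b)$ varies by at most $1/R$. Apply (5.3) to each group with $x_0=x_b$, $\rho=1/R$, $S=I/R$, and $h_0$ constant equal to one of these values. There are thus at most $CR^kK\Psi(M/R)$ such jets.

Next, split the jets $a$ with $\|\xi_a-\xi_b\|\le1$ into $CR$ groups on which $\zeta\cdot h_a(0)$ varies by at most $1$. Apply (5.3) with $x_0=0$, $\rho=1$, $S=S_\zeta$, and $h_0$ the map of a member of the group. There are at most $CRK\Psi(MS_\zeta)$ such jets.

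Consequently

$$
|E(\zeta)|^2\le CR^{n+k+1}|A|^2K^2\,\Psi(M/R)\Psi(MS_\zeta).
$$

As $n+k+1-\bar n=-4k-1$, Lemma 5.2 gives (5.5).

**Step 2.** Fix a smooth probability density $\phi$ supported in $\frac12\mathbb B_k$, and put $\phi_M(y)=|\det M|\phi(My)$. Let $\mathcal D$ be the Laplacian on $\mathbb R^k$. Away from the origin,

$$
\mathcal D\|y\|^{-s}=s(s+2-k)\|y\|^{-s-2}.
$$

Hence $\mathcal D^k\|y\|^{-1/4}=c_0\|y\|^{-q}$ there, with $c_0\ne0$. Define $F=c_0^{-1}\|\cdot\|^{-1/4}*\mathcal D^k\phi_M$. For some real constant $c_1$,

$$
F(y)=c_1\int\|\zeta\|^{k+1/4}\,\hat\phi(M^{-\top}\zeta)\,e^{i\zeta\cdot y}\,d\zeta.\tag{5.6}
$$

If $\|My\|>1$, then $y$ lies outside the support of $\phi_M$, and integration by parts gives

$$
F(y)=\int\|y-y'\|^{-q}\phi_M(y')\,dy'\ge\big(\|y\|+1/\sigma_k(M)\big)^{-q}.\tag{5.7}
$$

By (5.5), (5.6) and the rapid decay of $\hat\phi$,

$$
\Big|\sum_{a,b}F(\Delta(a,b))\Big|\le CK\Psi(M)|A|\int_{\mathbb R^k}(1+\|\zeta\|)^{-k-1/4}d\zeta\le CK\Psi(M)|A|.
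$$

Since $q\le\bar n/2$, we have $\sigma_1(M)^q\le\Psi(M)$. A change of variables in (5.6) then gives $|F(0)|\le C\sigma_1(M)^q\le C\Psi(M)$. The preceding bound therefore holds also for the sum over $a\ne b$.

By separation and (5.7), every term of that sum is positive, and each pair with $\|\Delta(a,b)\|\le r$ contributes at least $(2r)^{-q}$. Finally, the number of diagonal pairs is $|A|\le\Psi(M)|A|r^q$. $\square$

The second estimate goes in the opposite direction and requires no separation.

**Lemma 5.4.** *Let $A$ be a finite set of normalized jets, $v$ an integer with $1\le v<n$, and $0<\delta<1$. Put*

$$
\rho_{ab}=\delta\vee\|x_a-x_b\|,\qquad\tau_{ab,i}=\delta\vee\sigma_i(P_a-P_b)\quad(1\le i\le k),
$$

*where $\sigma_i=0$ if $i>n$. Then*

$$
\sum_{(a,b):\ \|\Delta(a,b)\|\le\delta}\rho_{ab}^{\,v-n}\prod_{i=1}^k\tau_{ab,i}^{\,1-v}\ \ge\ c\,\delta^{2k}|A|^2.
$$

*Proof.* Choose independently an $n\times v$ matrix $G$ with independent standard Gaussian entries, jets $a,b$ uniform in $A$, and vectors $t,t'$ uniform in $\mathbb B_v$. Consider

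$$
\pi(a,t)=\big(x_a+Gt,\ P_aG,\ h_a(x_a+Gt)\big)\in\mathbb R^{n+kv+k}.
$$

On the event $\|G\|\le1$, which has positive probability, $\pi$ takes values in a fixed bounded set. Partition that set into cubes of diameter $\delta/3$. By the Cauchy–Schwarz inequality, applied for fixed $G$, the points $\pi(a,t)$ and $\pi(b,t')$ lie in the same cube with probability at least $c\delta^{n+kv+k}$. In that case

$$
\|x_b-x_a-G(t-t')\|\le\delta,\qquad\|(P_a-P_b)G\|\le\delta.\tag{5.8}
$$

We also have $\|\Delta(a,b)\|\le\delta$, because

$$
\Delta(a,b)=\big[h_b(x_b+Gt')-h_a(x_a+Gt)\big]-P_a(x_b+Gt'-x_a-Gt)-(P_b-P_a)Gt'.
$$

Now fix $a,b$ and estimate the probability of (5.8). The vector $s=t-t'$ has a bounded density. Given $s\ne0$, complete $s/\|s\|$ to an orthonormal basis of $\mathbb R^v$. Its images under $G$ are independent standard Gaussian vectors $G_1,\dots,G_v$. Condition (5.8) requires

$$
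\|s\|G_1\in x_b-x_a+\delta\mathbb B,\qquad\|(P_a-P_b)G_j\|\le\delta\quad(2\le j\le v).
$$

By the singular value decomposition, each of the last $v-1$ events has probability at most $\prod_i(\delta/\tau_{ab,i})$. Since $v<n$, the density of $\|s\|G_1$ at $y$, integrated over $s\in\mathbb R^v$, equals $C\|y\|^{v-n}$. The integral of this function over $x_b-x_a+\delta\mathbb B$ is at most $C\delta^n\rho_{ab}^{v-n}$. Thus (5.8) has probability at most

$$
C\delta^{n+k(v-1)}\rho_{ab}^{\,v-n}\prod_i\tau_{ab,i}^{\,1-v}.
$$

Sum over the pairs with $\|\Delta(a,b)\|\le\delta$, divide by $|A|^2$, and compare with $c\delta^{n+kv+k}$. $\square$

### 5.3. Proof of Theorem 5.1(i)

Put $\beta=2^{-k}\bar n$. If $\beta\le4k+2$, then $\bar n-\beta\ge n+k$, and (5.1) suffices. We prove by induction on $k$ that

$$
N_k(M)\le C\Psi(M)\quad\text{for all }M,\qquad\text{whenever }\beta>4k+2.\tag{5.9}
$$

For fixed $n$, the condition on $\beta$ for $k\ge2$ implies the same condition for $k-1$.

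Fix $\Lambda\ge1$ and write $K=K(\Lambda)$. Let $A$ be an $M$-separated set of normalized jets, with $\sigma_1(M)\le\Lambda$. Let $\delta\in(0,1)$ be a constant to be chosen.

**Step 1. The case $\sigma_k(M)\le\delta^{-2}$.** We may assume that $M=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. Split $A$ into $C(\delta)$ groups on which the last row of $h_a$ varies by at most $\delta^2/4$. Within a group, the last component of $M\Delta(a,b)$ has modulus at most $1/2$.

If $k=1$, each group has at most one element. Otherwise, deleting the last row leaves a $2\operatorname{diag}(\sigma_1,\dots,\sigma_{k-1})$-separated set. The induction hypothesis, in which $\bar n$ is smaller, gives

$$
|A|\le C(\delta)\Psi(M).\tag{5.10}
$$

From now on $\sigma_k(M)>\delta^{-2}$, and the constants $C$ do not depend on $\delta$.

**Step 2. Types of pairs.** Consider a pair with $\|\Delta(a,b)\|\le\delta$. Round $\rho_{ab}$ and $\tau_{ab,i}$ up to powers of two, denoted $\rho$ and $\tau_i$. These lie in $[\delta,2]$. Put $\Pi=\tau_1\cdots\tau_k$.

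Take an orthonormal basis of left singular vectors of $P_a-P_b$. Replace its $i$-th vector by a nearest point of a fixed $\tau_i/(4k)$-net of the unit sphere, of cardinality at most $C\tau_i^{1-k}$. Let $O$ be the matrix with these rows. It is within $1/2$ of an orthogonal matrix, and the $i$-th row of $O(P_a-P_b)$ has norm at most $2\tau_i$.

Call $(\rho,\tau,O)$ the *type* of the pair. For given $(\rho,\tau)$ there are at most $C\Pi^{1-k}$ types. Set

$$
S=\rho\,O^{-1}\operatorname{diag}(\tau_1,\dots,\tau_k),\qquad r=\frac{\delta}{\rho\tau_k}.
$$

The singular values of $S$ lie in $[\rho\tau_k/2,\,4\rho]$. Every pair of this type satisfies

$$
\|x_a-x_b\|\le\rho,\qquad\|\rho S^{-1}(P_a-P_b)\|\le2\sqrt k,\qquad\|S^{-1}\Delta(a,b)\|\le2r.\tag{5.11}
$$

We have $\sigma_k(MS)\ge1/2$. The ratios $\sigma_j(MS)/(4\rho\,\sigma_j(M))$ are at most $1$, and their product is at most $C\Pi$. The exponents in $\Psi$ are all at least $\beta$ and sum to $\bar n-\beta$. Hence

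$$
\Psi(MS)\le C\Psi(M)\,\rho^{\bar n-\beta}\,\Pi^\beta.\tag{5.12}
$$

**Step 3. Counting pairs of one type.** We claim that their number is at most

$$
CK\Psi(MS)|A|\,r^q.\tag{5.13}
$$

Let $x_0$ run over a maximal $\rho$-separated subset of $\mathbb B_n$. The balls $x_0+2\rho\mathbb B$ have bounded overlap, and both points of any pair in question lie in one of them. In each ball apply (5.2) with radius $2\rho$, matrix $S$ and $h_0=0$. By (5.11), for these pairs the linear part of $h_{a'}-h_{b'}$ is bounded by $C$, and its constant part by $C(1+r)$.

If $r\ge1$, the maps $h_{b'}$ paired with a given $a$ lie in $Cr^k$ unit balls. Each contains at most $N(MS)\le CK\Psi(MS)$ jets, by (5.4). Since $k\le q$, this proves (5.13).

If $r<1$, cover the space of affine maps by balls of a constant radius $\Gamma\ge2$, with bounded overlap, so that both maps of each pair lie in one ball. In each ball, subtract the center and divide by $\Gamma$. This gives a $\Gamma MS$-separated set of normalized jets in which our pairs have $\|\Delta\|\le r$. Also

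$$
\sigma_k(\Gamma MS)\ge\delta^{-2}\rho\tau_k\ge1/r>1.
$$

Apply Lemma 5.3 to each of these sets. Their cardinalities sum to at most $C|A|$, so (5.4) gives (5.13).

**Step 4. Conclusion.** Take $v=\lfloor\beta\rfloor-3k$. The condition $\beta>4k+2$ gives $v\ge1$ and $n>5$. Moreover $v\le\bar n/2-3k\le(n+1)/2<n$. Combine Lemma 5.4 with (5.12), (5.13) and the inequality $\tau_k\ge2^{1-k}\Pi$:

$$
\delta^{2k}|A|^2\le CK\Psi(M)|A|\,\delta^q\sum_{\rho,\tau}\rho^{\,v-n+\bar n-\beta-q}\ \Pi^{\,2-v-k+\beta-q}.
$$

The exponent of $\rho$ is $\lfloor\beta\rfloor-\beta+\frac74$, and that of $\Pi$ is $\beta-\lfloor\beta\rfloor+\frac74$. Both are at least $\frac34$, so the dyadic sum is bounded independently of $\delta$. Hence $|A|\le C\delta^{1/4}K\Psi(M)$.

Together with (5.10), this gives $K\le C(\delta)\vee C\delta^{1/4}K$. Choose $\delta$ so that $C\delta^{1/4}\le1/2$. Since $K$ is finite, $K\le C(\delta)$ for every $\Lambda$. This proves (5.9), and the choice $M=RI$ gives assertion (i). $\square$

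### 5.4. Proof of Theorem 5.1(ii)

Let $\mathbb K\subset\mathbb R$ be a totally real number field of degree $D$. The fields $\mathbb Q(\cos(2\pi/p))$, with $p$ prime, provide arbitrarily large degrees. Constants may now depend on $\mathbb K$.

Let $\mathcal O$ be the ring of integers, with $\mathbb Z$-basis $\alpha_1,\dots,\alpha_D$. Let $\alpha'_1,\dots,\alpha'_{D-1}$ be a $\mathbb Z$-basis of its elements of trace zero. On $\mathbb K^n$ put $\|\xi\|_*^2=\operatorname{Tr}(\xi\cdot\xi)$. This is the squared Euclidean norm of the list of all conjugates of the entries of $\xi$. It is at least $1$ on $\mathcal O^n\setminus\{0\}$.

For a large integer $\nu$, set

$$
Y=2^{2^k\nu},\qquad R_j=2^{(2^k-2^j)\nu}\quad(0\le j\le k).
$$

Then $R_k=1$ and $R_{j-1}^2=YR_j$. A *word* is a list $a=(\gamma_j,\mu_j)_{1\le j\le k}$ in which:

- each entry of $\gamma_j\in\mathcal O^n$ is a combination of the $\alpha_i$ with integer coefficients in $[0,2^{2^{j-1}\nu-\nu_0})$;
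- $\mu_j$ is a combination of the $\alpha'_i$ with integer coefficients in $[0,Y)$.

The integer $\nu_0$ is independent of $\nu$ and so large that $\|R_j\gamma_j\|_*\le R_{j-1}/8$. The number of words is $cY^{(1-2^{-k})nD+k(D-1)}$.

For a word $a$, put $c_j=\sum_{i\le j}R_i\gamma_i$ and $\xi_a=c_k$. Then $\|\xi_a-c_j\|_*\le R_j/4$. Define affine functions on $\mathbb R^n$ by

$$
H_{a,j}(\xi)=\mu_j+\frac{\|\xi-c_{j-1}\|^2-\|\xi-c_j\|^2}{R_j},\qquad1\le j\le k.
$$

**Lemma 5.5.** *If $j$ is the first index at which two words $a,a'$ differ, then*

$$
|H_{a,j}(\xi_a)-H_{a',j}(\xi_a)|\ge cY^{1-D}.
$$

*If $j=k$ and $\mu_k=\mu'_k$, the left-hand side equals $\|\xi_a-\xi_{a'}\|^2$.*

*Proof.* Put $\omega=\gamma_j-\gamma'_j$. Since $c_{j-1}=c'_{j-1}$, the difference is the algebraic integer

$$
\mu_j-\mu'_j+R_j\,\omega\cdot\omega+2\,\omega\cdot(\xi_a-c_j).
$$

If $\omega=0$, it equals $\mu_j-\mu'_j\ne0$. Otherwise its trace is at least $R_j\|\omega\|_*^2-\frac12R_j\|\omega\|_*>0$. So it is nonzero, and the product of its $D$ conjugates has modulus at least $1$.

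Each conjugate is bounded by $CY$, because $R_j\|\omega\|_*^2\le R_{j-1}^2/R_j=Y$. The inequality follows. The last assertion follows from the displayed formula, since $R_k=1$ and $\xi_a=c_k$. $\square$

Write $H_a=(H_{a,1},\dots,H_{a,k})$. For a suitable $C$, the jets

$$
\big(\xi_a/Y,\ H_a(Y\,\cdot)/(CY^2)\big)
$$

are normalized. By Lemma 5.5, they are $C'Y^{D+1}I$-separated. The function $R\mapsto N(RI)$ is nondecreasing, and consecutive values of $Y$ have a fixed ratio. Hence, for large $R$,

$$
N(RI)\ge cR^{[(1-2^{-k})nD+k(D-1)]/(D+1)}.
$$

Taking $D$ large proves assertion (ii). $\square$

## 6. PROOF OF THE MAIN RESULTS

**Proof of Theorem 3.4.** For normalized jets, the distance from $(x_b,h_b(x_b))$ to the graph of $h_a$ is at least $\|\Delta(a,b)\|/\sqrt2$. These points lie in $2\mathbb B_{n+k}$. After a dilation by $1/2$, Theorem 5.1(ii) gives the lower bound.

Conversely, by compactness of the Grassmannian, any configuration splits into boundedly many parts, in each of which the subspaces are graphs of bounded slope over a fixed subspace. Each part gives bounded jets with $\|x_a\|\le1$ and $\|\Delta(a,b)\|\ge\delta$ for $a\ne b$. The upper bound follows from (5.3) and Theorem 5.1(i). $\square$

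**Proof of Theorem 3.1.** Take $n=d$ and $k=m+1$, so that $(1-2^{-k})\bar n=\bar e$. To a process $a=(x_a,\mathbf u_a)$ associate the jet $(x_a,h_a)$, where

$$
h_a(x)=\big(Q_i^a(x)-L\|x\|^2\big)_{0\le i\le m}.
$$

These maps are affine, their norms are bounded in terms of $L$ and $m$, and

$$
\Delta(a,b)=\big(\Phi_i(x_b,\mathbf u_b)-Q_i^a(x_b)\big)_{0\le i\le m}.
$$

Say that $a$ *serves* $b$ if $\|\Delta(a,b)\|\le\varepsilon/2$. By (2.1), the weaker inequality $\|\Delta(a,b)\|\le\varepsilon$ already gives (3.1) for $(x,\mathbf u)=b$. By (5.3) and Theorem 5.1(i), a family in which no member serves another has at most $N_*=C\varepsilon^{-\bar e}$ members.

*(i)* Choose a finite set $A_0\subset\mathcal S$ whose jets form a $c\varepsilon$-net of the jets of $\mathcal S$. We can have $|A_0|\le(C/\varepsilon)^{d+k(d+1)}$.

In any subset of $A_0$ with $l$ elements, join two elements when one serves the other. Every element serves itself, so Turán's theorem gives at least $l^2/(2N_*)$ ordered pairs $(a,b)$ such that $a$ serves $b$. Some element therefore serves a fraction at least $1/(2N_*)$ of the subset.

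Select such an element, remove those it serves, and repeat. After at most $2N_*\log|A_0|+1$ selections, every element of $A_0$ is served. Let $\mathcal S_\varepsilon$ be the selected set. The function $\Delta$ is Lipschitz on bounded sets of jets. For small $c$, each $b\in\mathcal S$ thus satisfies $\|\Delta(a,b)\|\le\varepsilon$ for some $a\in\mathcal S_\varepsilon$. This proves (3.1).

The bound on $\mathcal N(\varepsilon)$ follows by applying this result, with $\varepsilon/2$, to the feasible $\varepsilon/2$-optimal processes.

*(ii)* Apply (i) to the set of all processes or, when minima are attained, to the set of those optimal for some $w(x,z)$. The left inequality in (3.2) follows from (2.1). The right one follows from (3.1) on taking the infimum over $\mathbf u$.

*(iii)* Among the $l+1$ random processes, at most $N_*$ are served by none of the others. By exchangeability, the first is one of these with probability at most $N_*/(l+1)$. $\square$

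**Proof of Theorem 3.2.** Take $k=m+1$ and $n=d-m-1\ge1$. Write the state as $(\xi,s,y)\in\mathbb R^n\times\mathbb R^m\times\mathbb R$. We use the words of Section 5.4 with $\mu_k=0$, for all sufficiently large $\nu$. For each $\nu$, their number is

$$
cY^{\kappa_mnD+m(D-1)},\qquad Y=2^{2^k\nu}.\tag{6.1}
$$

We build a system in which each word requires its own control. Constants are independent of $\nu$.

**Step 1. Elementary moves.** Put $o_\nu=(1/\nu,0,\dots,0)\in\mathbb R^n$, and use the coordinates $\tilde\xi=Y^2(\xi-o_\nu)$ and $\tilde s=Y^4s$. The *moves of stage $j$* are the following vector fields, whose undisplayed components vanish:

- $\dot{\tilde\xi}=-R_j\gamma$ and $\dot{\tilde s}_j=-2\gamma\cdot\tilde\xi$, where $\gamma$ has a single nonzero entry, equal to $2^l\alpha_i$ with $0\le l<2^{j-1}\nu-\nu_0$;
- $\dot{\tilde s}_j=-2^l\alpha'_i$, with $0\le l<2^k\nu$.

For $j=k$, omit the equation for $\tilde s_k$ and the moves of the second kind. There are $O(\nu)$ moves, which we list by increasing stage. In the original coordinates they are affine functions of $\xi$ with coefficients $O(1/Y)$.

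Binary expansion identifies words with subsets of the moves. A move of the first kind and of stage $j\le m$ preserves $\tilde s_j-\|\tilde\xi\|^2/R_j$. Running the moves of a word $a'$ in order, each for unit time, therefore produces the map

$$
(\tilde\xi,\tilde s)\longmapsto\Big(\tilde\xi-\xi_{a'},\ \big(\tilde s_j-H_{a',j}(\tilde\xi)\big)_{j\le m}\Big).\tag{6.2}
$$

**Step 2. The data.** Divide $(t_1/(\nu+1),t_1/\nu)$ into equal slots $J$, one for each move $X_J$, in the listed order. Each slot has length at least $c\nu^{-3}$. Cut it into five equal consecutive intervals $J_1,\dots,J_5$.

By rescaling two fixed smooth functions, choose $\theta_J\ge0$ supported in $J_3$ with integral $1$, and $\tilde\theta_J\ge0$ supported in $J\setminus J_1$ and equal to $1$ on $J_3\cup J_4$. Fix also smooth functions with values in $[0,1]$ as follows:

- $\psi=0$ on $(-\infty,-1]$ and $\psi=1$ on $[1,\infty)$;
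- $\tilde\psi=1$ on $[-2,2]$ and $\tilde\psi=0$ outside $(-3,3)$;
- $\chi=1$ on $\frac18\mathbb B_n$ and $\chi=0$ outside $\frac15\mathbb B_n$.

The functions $\chi_\nu(\xi)=\chi(\nu^2(\xi-o_\nu))$ have disjoint supports. In the sums below, $Y$ and the slots depend on $\nu$. Define

$$
(\dot\xi,\dot s)=\sum_\nu\sum_J\theta_J(t)\,\psi(\nu^4y)\,\chi_\nu(\xi)\,X_J(\xi),\qquad\dot y=u\in[-1,1],
$$

$$
\ell=\sum_\nu\sum_JY^{-1}\tilde\theta_J(t)\,\tilde\psi(\nu^4y)\,\chi_\nu(\xi),\qquad
\varphi=\sum_\nu Y^{-1}\chi_\nu(\xi)\|\xi-o_\nu\|^2-\sum_{j=1}^ms_j,\qquad g_j=s_j.
$$

Each derivative of the $\nu$-th term is bounded by a polynomial in $\nu$ divided by $Y$. The series therefore converge uniformly with all their derivatives, and the data have the stated properties. The variables $\xi$ and $s$ are constant after time $t_1$.

**Step 3. One initial state per word.** Fix $\nu$ and a word $a$. Let $x_a\in\mathbb B_d$ be the state with

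$$
\tilde\xi=\xi_a,\qquad\tilde s_j=H_{a,j}(\xi_a),\qquad y=0.
$$

As long as $\chi_\nu=1$, only the terms of index $\nu$ act, and each move runs for a total time in $[0,1]$. Thus $\|\tilde\xi\|\le CY$ and $\|\tilde s\|\le CY^2$. For large $\nu$, every trajectory from $x_a$ therefore stays in $\{\chi_\nu=1\}$ and satisfies $\|s\|\le CY^{-2}$.

During each $J_1$, steer $y$ to $3\nu^{-4}$ if $X_J$ belongs to $a$, and to $-3\nu^{-4}$ otherwise. Then hold $y$ fixed until the end of the slot. This incurs no running cost, and by (6.2) it ends with $\xi=o_\nu$ and $s=0$. Hence $\vartheta(x_a)\le0$.

**Step 4. A good control determines the word.** Put $\varepsilon_\nu=Y^{-D-5}$. Any $\varepsilon_\nu$-library contains a control $\mathbf u$ with

$$
\Phi_i(x_a,\mathbf u)\le\varepsilon_\nu,\qquad0\le i\le m.\tag{6.3}
$$

Suppose that $|y|\le\nu^{-4}$ at some time in some $J_3$. Then $|y|\le2\nu^{-4}$ on a subinterval of $J_3\cup J_4$ of length $\nu^{-4}$. For large $\nu$ this gives

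$$
\Phi_0(x_a,\mathbf u)\ge\nu^{-4}Y^{-1}-CY^{-2}>\varepsilon_\nu,
$$

a contradiction. Hence on each $J_3$ the factor $\psi(\nu^4y)$ is identically $0$ or identically $1$. The control thus executes exactly the moves of some word $a'$. Since $y(t)=\int_0^t\mathbf u$, this word depends only on $\mathbf u$.

By (6.2), the final state has $s_j=Y^{-4}\big(H_{a,j}(\xi_a)-H_{a',j}(\xi_a)\big)$. As $\ell\ge0$, (6.3) gives

$$
s_j\le\varepsilon_\nu\quad(1\le j\le m),\qquad Y^{-5}\|\xi_a-\xi_{a'}\|^2-\sum_js_j\le\varepsilon_\nu.
$$

It follows that $|s_j|\le m\varepsilon_\nu$, and so

$$
|H_{a,j}(\xi_a)-H_{a',j}(\xi_a)|\le mY^{-D-1}\quad(j\le m),\qquad\|\xi_a-\xi_{a'}\|^2\le(m+1)Y^{-D}.
$$

For large $\nu$, Lemma 5.5 forces $a'=a$.

Distinct words therefore require distinct controls, and $\mathcal N(\varepsilon_\nu)$ is at least the number (6.1). The function $\mathcal N$ is nonincreasing, and $\varepsilon_\nu/\varepsilon_{\nu+1}$ is constant. Hence, for all small $\varepsilon$,

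$$
\mathcal N(\varepsilon)\ge c\,\varepsilon^{-[\kappa_mnD+m(D-1)]/(D+5)}.
$$

The fraction tends to $\kappa_m(d-m-1)+m$ as $D\to\infty$. Choosing $D$ large in terms of $\eta$, $d$ and $m$ completes the proof. $\square$
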